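\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{convention}{Conventions}
\newtheorem*{remark}{Remark}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Net}{\mathcal{N}_{\omega,\mathbf{d}}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}
\sloppy

\title{On Multiplicative Subgroups in Linear Network Coding:
A Short Proof of the Sun--Li--Li Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a class of five-layer multicast networks with source dimension
$\omega\geq 3$ and middle-layer out-degrees $d_1,\dots,d_\omega\geq 2$,
Sun, Li and Li proved that a scalar linear solution over GF($q$) exists
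exactly when some positive divisor $d$ of $q-1$ satisfies
$(q-1)/d>\sum_i\lceil d_i/d\rceil-\omega+1$. The hard step of their proof
is an appeal to Kneser's addition theorem. In this paper, we give a short,
self-contained proof of the formula for all these parameters and all finite
fields. Its new part is a direct proof of the required inequality of Kneser:
we represent two sets by vectors with indeterminate coefficients and
differentiate a linear relation. This replaces the induction in the known
short proofs of that inequality, and needs no extremal choice or case
analysis.
\end{abstract}

\section{Introduction}
In a multicast network, one source sends the same data symbols to several
receivers through an acyclic system of unit-capacity channels. The network
is \emph{linearly solvable} over a base field GF($q$) if all receivers can
be served while every node transmits only GF($q$)-linear combinations of the
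symbols it receives. Provided that the maximum flow to each receiver is
adequate, every sufficiently large field will do \cite{LYC}, and it is enough
for $q$ to reach the number of receivers \cite{Jaggi}.

Among smaller fields, size alone does not decide the matter. Sun, Yin, Li and
Long \cite{SYLL} found a multicast network that is linearly solvable over
GF(7) but not over GF(8). Sun, Li and Li \cite{SLL} placed such examples in a
class $\Net$, and their main theorem \cite[Theorem 4]{SLL} determines the
fields over which each member is linearly solvable, in terms of the subgroup
orders of $\GF(q)^\times$. Their proof passes from the network to a matrix
completion problem, and from there to sumsets in $\mathbb{Z}_{q-1}$. It then
quotes Kneser's addition theorem \cite{Kneser} and extends it to several
summands. The companion formula for the smallest sumset of two sets of given
sizes, due to Eliahou, Kervaire and Plagne \cite{EKP}, also rests on Kneser's
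theorem.

The difficulty thus lies in Kneser's theorem, and the shortest proofs of it
that we know are of two kinds. The combinatorial proof of DeVos \cite{DeVos}
uses induction, chooses an auxiliary set with minimal stabilizer, and examines
several cases for a pair of cosets; see \cite{GL} for another combinatorial
proof. The algebraic proof originates with Hou, Leung and Xiang \cite{HLX}. It
was adapted to coordinatewise products by Mirandola and Z\'emor \cite{MZ}, and
to group algebras, among other algebras, by Beck and Lecouvey \cite{BL}. It
replaces sets by subspaces and repeats a sum--intersection transform, by
induction on dimension, until one subspace stabilizes the other. It does so
from infinitely many starting vectors, and a pigeonhole argument then extracts
a basis of starting vectors that lead to the same subalgebra.

In this paper, we observe that if the transform is performed with
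indeterminate coefficients, then \emph{one} step suffices, and the reason is
the product rule for derivatives. The resulting proof is arranged as follows.
\begin{itemize}
\item In Sec.~\ref{Sec:Formula}, we prove Kneser's inequality for a product
set with trivial stabilizer, and deduce the solvability formula for $\Net$
from it by taking $d$th powers. We work with the base field throughout and
quote no result of additive combinatorics or network coding. The reduction
from networks to product sets is proved in full in the Appendix.
\item In Sec.~\ref{Sec:Instances}, which is not needed for the formula, we
briefly recover the two infinite families of \cite{SLL} that are linearly
solvable over one field but not over a larger one.
\end{itemize}

The statements proved here are known; our contribution is the proof of
Theorem~\ref{thm:Kneser}. Its closest predecessors are \cite{HLX,MZ,BL}, from
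which we take the passage from sets to subspaces and the use of $0$--$1$
vectors. The other borrowed ideas are credited where they occur.

\section{Multiplicative Subgroups and Linear Solvability}
\label{Sec:Formula}

\begin{convention}
A multicast network is a finite directed acyclic multigraph with a source $s$
and a set of receivers. The source has $\omega$ outgoing edges, which carry
the data symbols $x_1,\dots,x_\omega\in\GF(q)$. A (scalar) linear network code
assigns to every other edge a GF($q$)-linear combination of the symbols
entering its tail, so that each edge carries a linear form in
$x_1,\dots,x_\omega$. The code is a \emph{linear solution} if the forms
entering each receiver have rank $\omega$. For a set $N$ of nodes,
$\mathit{maxflow}(N)$ is the largest number of edge-disjoint paths from $s$ to
$N$. For nonempty subsets $A,B$ of the cyclic group $\GF(q)^\times$, write
$AB=\{gh: g\in A,\ h\in B\}$. The \emph{stabilizer} of $A$ is the subgroup
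$\{t: tA=A\}$, and $A$ is \emph{aperiodic} if its stabilizer is $\{1\}$.
\end{convention}

We first recall the networks of \cite{SLL}. Indices in $\{1,\dots,\omega\}$
are read modulo $\omega$.

\begin{algorithm}
\label{alg:network}
The input consists of an integer $\omega\geq3$ and a tuple
$\mathbf{d}=(d_1,\dots,d_\omega)$ of integers $d_i\geq2$. The output is the
network $\Net$.

\noindent\underline{\emph{Step 1}}. Layer 1 is the source $s$.

\noindent\underline{\emph{Step 2}}. Layer 2 has nodes $u_1,\dots,u_\omega$.
Draw an edge, carrying $x_i$, from $s$ to $u_i$.

\noindent\underline{\emph{Step 3}}. Layer 3 has nodes $v_1,\dots,v_\omega$.
Draw edges from $u_{i-1}$ and $u_i$ to $v_i$.

\noindent\underline{\emph{Step 4}}. Layer 4 has nodes $n_{i,j}$ for
$1\leq i\leq\omega$, $1\leq j\leq d_i$. Draw an edge from $v_i$ to $n_{i,j}$.

\noindent\underline{\emph{Step 5}}. Layer 5 has one receiver for each set $N$
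of $\omega$ layer-4 nodes with $\mathit{maxflow}(N)=\omega$. Draw an edge to
it from each node of $N$. \hfill$\blacksquare$
\end{algorithm}

Up to a sign, the following reduction is the one in \cite[Lemma 1]{SLL}, which
extends \cite[Theorem 9]{SYLL}. The set $S_i$ lists the coefficients $c$ for
which $v_i$ transmits $x_i-cx_{i-1}$.

\begin{lemma}
\label{lem:reduction}
The network $\Net$ is linearly solvable over GF($q$) if and only if there are
sets $S_1,\dots,S_\omega\subseteq\GF(q)^\times$ with $|S_i|=d_i$ and
$1\notin S_1S_2\cdots S_\omega$.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

We therefore need a lower bound on the size of a product set. The next
statement is Kneser's theorem \cite{Kneser} for aperiodic products in
$\GF(q)^\times$.

\begin{theorem}
\label{thm:Kneser}
If $A,B\subseteq\GF(q)^\times$ are nonempty and $AB$ is aperiodic, then
$|AB|\geq|A|+|B|-1$.
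\end{theorem}
\begin{proof}
Let $K$ be the field of rational functions over GF($q$) in independent
indeterminates $\alpha_g$ ($g\in A$) and $\beta_h$ ($h\in B$). Vectors in
$K^{q-1}$ are multiplied and differentiated coordinatewise. The Vandermonde
vectors
\[
[t]=(1,t,t^2,\dots,t^{q-2}),\qquad t\in\GF(q)^\times,
\]
form a basis of $K^{q-1}$, and $[t][t']=[tt']$. Write $\spn{S}$ for the
$K$-span of $\{[t]:t\in S\}$. It is closed under partial derivatives, because
the vectors $[t]$ involve no indeterminates. Put
\[
a=\sum_{g\in A}\alpha_g[g],\qquad b=\sum_{h\in B}\beta_h[h],\qquad
V=\spn{A}b+a\spn{B}\subseteq\spn{AB}.
\]
Neither $a$ nor $b$ has a zero coordinate, so the two summands of $V$ have
dimensions $|A|$ and $|B|$. It suffices to show that their intersection is the
line $Kab$. Write an element of the intersection as $zab$ with $z\in K^{q-1}$.
Then $x=za$ lies in $\spn{A}$, $y=zb$ lies in $\spn{B}$, and $xb=ay$. We must
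show that all coordinates of $z$ are equal.

Differentiating $xb=ay$ with respect to $\alpha_g$ gives
\begin{equation}
\label{eqn:key}
z[g]b=[g]y=\frac{\partial x}{\partial\alpha_g}\,b
-a\,\frac{\partial y}{\partial\alpha_g}\in V .
\end{equation}
By symmetry, $za[h]\in V$ for $h\in B$. Since the vectors $[g]b$ and $a[h]$
span $V$, we have $zV\subseteq V$.

Let $e$ be the $0$--$1$ vector that marks the coordinates of $z$ equal to its
first coordinate. By Lagrange interpolation, $e$ is a polynomial in $z$ with
coefficients in $K$. As $ab\in V$, it follows that
$eab\in V\subseteq\spn{AB}$. The vector $e$ involves no indeterminates, so
differentiating with respect to $\alpha_g$ and $\beta_h$ gives
\[
e[gh]\in\spn{AB}\qquad\text{for all } g\in A,\ h\in B.
\]
Expand $e=\sum_t c_t[t]$, so that $e[gh]=\sum_t c_t[tgh]$. Whenever
$c_t\neq0$, we obtain $tAB\subseteq AB$, hence $tAB=AB$ and $t=1$. Thus $e$ is
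a multiple of $[1]=(1,\dots,1)$. Its first coordinate is $1$, so $e=[1]$, and
all coordinates of $z$ are equal.
\end{proof}

\begin{remark}
Up to invertible factors, forming the sum and the intersection of $\spn{A}b$
and $a\spn{B}$ is one step of the transform in \cite{HLX} and
\cite[Lemma 3.6]{MZ}, and $zV\subseteq V$ is the condition on which their
induction stops. Equation (\ref{eqn:key}) is an instance of a familiar
principle going back to Flanders \cite{Flanders}: every member of a linear
space of matrices maps the kernel of a generic member into the image of that
generic member. Over $\mathbb{C}$, spaces of the form $V$ are the generic
tangent spaces of Hadamard products of two linear spaces. Their dimension was
determined by Bernstein \cite{Bernstein} using tropical geometry, and again in
\cite{ADT} using Dilworth truncations. None of these results is assumed above.

The same proof works in any finite abelian group: replace GF($q$) by
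$\mathbb{C}$, and let $[t]$ list the values of all characters at $t$.
\hfill$\blacksquare$
\end{remark}

We can now prove the main theorem of \cite{SLL}.

\begin{theorem}
\label{thm:main}
Let $\omega\geq3$ and $d_1,\dots,d_\omega\geq2$, and let $q$ be a prime power.
The network $\Net$ is linearly solvable over GF($q$) if and only if some
positive divisor $d$ of $q-1$ satisfies
\begin{equation}
\label{eqn:formula}
\frac{q-1}{d}>\sum_{i=1}^{\omega}\left\lceil\frac{d_i}{d}\right\rceil-\omega+1,
\end{equation}
that is, $q\geq d\left(\sum_i\lceil d_i/d\rceil-\omega+1\right)+2$.
\end{theorem}
\begin{proof}
For a divisor $d$ of $q-1$, consider the endomorphism $\phi(t)=t^d$ of
$\GF(q)^\times$. Its kernel is the unique subgroup of order $d$, so it maps
$d$-to-one onto a cyclic group of order $(q-1)/d$.

For necessity, take sets $S_i$ as in Lemma~\ref{lem:reduction}. Let $H$ be the
stabilizer of $P=S_1\cdots S_\omega$ and let $d=|H|$, so that $H=\ker\phi$.
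Since $\phi^{-1}(\phi(P))=PH=P$ and $1\notin P$, we have $|\phi(P)|<(q-1)/d$.
Moreover, $\phi(P)$ is aperiodic. Indeed, an element stabilizing it is a ratio
of two of its members, and so equals $\phi(t)$ for some $t$; then
$tP\subseteq PH=P$, whence $t\in H$ and $\phi(t)=1$. An element stabilizing a
partial product $\phi(S_1)\cdots\phi(S_k)$ also stabilizes $\phi(P)$, so all
partial products are aperiodic. Applying Theorem~\ref{thm:Kneser} to them for
$k=2,\dots,\omega$ gives
\[
\frac{q-1}{d}>|\phi(P)|\geq\sum_{i=1}^\omega|\phi(S_i)|-\omega+1
\geq\sum_{i=1}^\omega\left\lceil\frac{d_i}{d}\right\rceil-\omega+1 .
\]

For sufficiency, we use progressions of cosets, as in \cite{SLL}. Let $d$
satisfy (\ref{eqn:formula}), let $\zeta$ generate the image of $\phi$, and put
$r_i=\lceil d_i/d\rceil$. By (\ref{eqn:formula}), each $r_i$ is less than the
order $(q-1)/d$ of $\zeta$. As $dr_i\geq d_i$, we can choose sets $S_i$ of size
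$d_i$ with
\[
\phi(S_1)\subseteq\{\zeta,\dots,\zeta^{r_1}\},\qquad
\phi(S_i)\subseteq\{1,\zeta,\dots,\zeta^{r_i-1}\}\quad(2\leq i\leq\omega).
\]
Then $\phi$ sends every element of $S_1\cdots S_\omega$ to some $\zeta^j$ with
$1\leq j\leq\sum_i r_i-\omega+1<(q-1)/d$. Hence $1\notin S_1\cdots S_\omega$,
and Lemma~\ref{lem:reduction} provides a linear solution.
\end{proof}

\section{Networks Solvable over a Field but Not over a Larger One}
\label{Sec:Instances}
The two infinite families of \cite{SLL} follow quickly from the formula. We use
tuples $\mathbf{d}$ of the shape introduced there.

\begin{corollary}
\label{cor:families}
For the following pairs $q<q'$, some network $\Net$ is linearly solvable over
GF($q$), but not over GF($q'$) or any field with fewer than $q$ elements:
\begin{enumerate}[a)]
\item $(q,q')=(2^{2k},2^{2k+1})$, for every $k\geq2$;
\item infinitely many pairs $(q,q')=(p^k,p'^{k'})$, for any given distinct
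primes $p$ and $p'$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\omega=q'$ and $\mathbf{d}=(d,\dots,d,q-1-d)$, where $d$ is a divisor of
$q-1$ with $1<d<q-1$. Apply Theorem~\ref{thm:main} to a field GF($r$) with
$r\leq q'$. A divisor $d'<d$ of $r-1$ fails, because it makes the right side of
(\ref{eqn:formula}) at least $\omega$. For $d'\geq d$, the condition is
$(r-1)/d'-1\geq(q-1-d)/d'$. Hence the network is linearly solvable over GF($r$)
exactly when $r-1$ has a divisor $d'$ with
\begin{equation}
\label{eqn:interval}
d\leq d'\leq d+r-q .
\end{equation}
This holds for $r=q$ and fails for $r<q$. It remains to choose $d$ so that it
fails for $r=q'$.

For a), let $d=(q-1)/3$. None of $2,3,5$ divides $q'-1=2\cdot4^k-1$, so its
proper divisors are at most $(2q-1)/7<d$. The divisor $q'-1$ itself exceeds
$d+q'-q$.

For b), let $m=p'^2$, and let $Q>1$ be a power of $p$ with $Q\equiv1\pmod m$.
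The positive multiples of the irrational number $\log_{p'}Q$ are dense modulo
$1$. So there is a sequence of powers $q$ of $Q$ and $q'$ of $p'$ with $q<q'$,
$q\to\infty$ and $q'/q\to1$. Let $d=(q-1)/m$. If a divisor $d'$ of $q'-1$
satisfies (\ref{eqn:interval}), then the integer $(q'-1)/d'$ lies between
$(q'-1)/(d+q'-q)$ and $(q'-1)/d$. Both bounds tend to $m$, so for large $q$
this integer equals $m$. That is impossible, since $p'$ does not divide $q'-1$.
\end{proof}

\section{Summary}
We have given a self-contained proof of the Sun--Li--Li formula for the scalar
linear solvability of $\Net$, for all $\omega\geq3$, all $d_i\geq2$ and all
finite fields. A linear solution corresponds to a product set that misses $1$,
and a suitable power map makes this set aperiodic. The lower bound on its size,
which was previously imported from additive combinatorics, follows from a
Vandermonde basis, the product rule and Lagrange interpolation.

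\section*{Appendix. Proof of Lemma \ref{lem:reduction}}
We view the indices $1,\dots,\omega$ as the vertices of a cycle whose $i$th
edge joins $i-1$ and $i$, and say that the node $n_{i,j}$ has \emph{type} $i$.
The forms $x_i-cx_{i-1}$ below are the usual linear representation of a gain
graph on this cycle \cite{Zaslavsky}. The necessity part uses the same
receivers as \cite{SYLL,SLL}.

Call a set $N$ of $\omega$ layer-4 nodes \emph{admissible} if
$\mathit{maxflow}(N)=\omega$. Every node in layers 2 and 4 has a single
incoming edge. Hence $N$ is admissible exactly when its nodes can be matched
bijectively with the indices so that each node of type $i$ gets $i-1$ or $i$;
the index names the layer-2 node on the path. In particular, the following sets
are admissible.
\begin{enumerate}[i)]
\item One node of each type. Match the node of type $i$ with $i$.
\item For $k\neq l$, two nodes of type $k$, none of type $l$, and one of every
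other type. Deleting edge $l$ from the cycle leaves a path. Match the nodes of
type $k$ with the two ends of edge $k$, and every other node with the end of
its edge that is farther from edge $k$ along this path.
\end{enumerate}
The node $n_{i,j}$ receives a linear form $f_{ij}$ in $x_{i-1}$ and $x_i$, which
can be chosen freely, and it can pass on only multiples of this form. So a
linear solution exists if and only if the $f_{ij}$ can be chosen linearly
independent on every admissible set. Note also that the system
\begin{equation}
\label{eqn:cycle}
x_i=c_ix_{i-1}\qquad(1\leq i\leq\omega)
\end{equation}
has a nonzero solution if and only if $c_1\cdots c_\omega=1$.

For necessity, suppose that the $f_{ij}$ are independent on every admissible
set. Fix $n_{i,j}$ and let $k=i\pm1$. Since $\omega\geq3$, the nodes $n_{k,1}$,
$n_{k,2}$, $n_{i,j}$ lie in a set of kind ii). Thus $f_{ij}$ is outside the
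span of $f_{k1},f_{k2}$, which is the span of $x_{k-1},x_k$. Taking both values
of $k$, we see that $f_{ij}$ is a multiple of neither $x_i$ nor $x_{i-1}$.
After rescaling, $f_{ij}=x_i-c_{ij}x_{i-1}$ with $c_{ij}\neq0$. By ii), two
forms of the same type are independent, so $S_i=\{c_{i1},\dots,c_{id_i}\}$ has
$d_i$ elements. By i) and (\ref{eqn:cycle}), $1\notin S_1\cdots S_\omega$.

For sufficiency, write $S_i=\{c_{i1},\dots,c_{id_i}\}$ and set
$f_{ij}=x_i-c_{ij}x_{i-1}$. Suppose that the forms of an admissible set $N$ all
vanish at a nonzero point $(x_1,\dots,x_\omega)$. Let $Z=\{i:x_i\neq0\}$, and
consider the $|Z|$ nodes of $N$ matched with indices in $Z$. If $n_{i,j}$ is
one of them, its equation puts both $i-1$ and $i$ in $Z$ and forces
$c_{ij}=x_i/x_{i-1}$, so no other node of $N$ has type $i$. Thus $Z$ contains
both ends of $|Z|$ distinct edges of the cycle. A nonempty proper subset of the
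vertices of a cycle spans fewer edges than it has vertices. Hence $Z$ contains
every index, and $N$ has one node of each type. Now (\ref{eqn:cycle}) gives
$1\in S_1\cdots S_\omega$, a contradiction. \hfill$\blacksquare$

\end{document}
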